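\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[margin=1in]{geometry}
\usepackage[numbers,sort]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\core}{\operatorname{core}}

\begin{document}

\title{Characterizing Policy Learning under Realizability\\ via Implicit Temporal Difference Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Guarantees for temporal difference (TD) control with function approximation usually assume a relation between the function class and the unknown environment, such as Bellman completeness, low Bellman rank or coverage. We determine which classes need no such assumption. The task is to compete, in every Markov decision process, with every policy whose action-value function the class represents. The answer is given by the \emph{peak number} $N_\eps$: the largest number of functions in the class such that each exceeds all the others by more than $\eps$ at some input. A class admits sublinear regret if and only if its peak number is finite at every scale. For a finite class $\F$, an implicit TD algorithm has regret $\tilde{\mathcal O}(\sqrt{N_\eps H^3n\log|\F|}+\eps Hn)$ over $n$ episodes of length $H$, regardless of the dynamics and of the numbers of states and actions. A lower bound, valid for every class, matches this up to a factor of $H$ and logarithms. The algorithm keeps the TD features bounded at all states simultaneously. One implicit step size then serves a whole episode, and the resulting bound holds for every initial step size.
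\end{abstract}

\section{Introduction}
\noindent Temporal difference (TD) learning \citep{sutton} fits a value function by comparing successive predictions along a trajectory. For on-policy evaluation with linear features, it recovers the value function whenever the features can represent it \citep{tvr}. For control, the corresponding statement fails for every algorithm. Even if the optimal action-value function $Q^\star$ belongs to a known class, the number of episodes needed can be exponential in the horizon. This happens for classes of small log-cardinality \citep{krish} and for linear classes \citep{weiszlb}.

Positive results therefore add assumptions. For deterministic systems, a small eluder dimension \citep{russo} suffices \citep{wen}. For stochastic systems, state aggregation suffices \citep{dong}. Results for general classes require low Bellman rank, bilinear structure or low Bellman eluder dimension \citep{jiang,du,jin}, or they combine Bellman completeness with coverability or an eluder condition \citep{xie,zhao}. Recent work on soft fitted $Q$-iteration avoids completeness by estimating occupancy ratios from offline data \citep{vdl}. Outside special cases, these conditions involve the unknown dynamics and cannot be checked when the approximator is chosen. General theories of learnability exist for classes of models \citep{dec} and, given a generative model, for classes of policies \citep{jia}. We know of no necessary and sufficient condition for classes of value functions.

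A separate line of work removes dependence on the environment from the step size. Implicit recursions \citep{toulis,tamar} replace a step size $\alpha$ by $\alpha/(1+\alpha\|\phi\|^2)$, where $\phi$ is the current feature vector. Kim, Toulis and Laber \citep{kim} proved that projected implicit TD has error bounds at all times for any initial step size, and they proposed policy learning as a next step. Kim and Laber \citep{kimq} analyzed implicit linear Q-learning and SARSA under ergodicity and further conditions on the behavior policy.

This paper connects the two questions. The implicit step keeps the product of the step size and the squared feature norm below one. In control, shrinking the step state by state destroys the identity that links TD errors to the return. We therefore ask when the feature norm can be bounded at all states at once, so that a single implicit step size can be shared. The answer is a combinatorial condition on the class, and the same condition turns out to be necessary for policy learning by any method.

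\subsection{Contributions}
\noindent We ask the learner to compete with every policy $\pi$ whose action-value function $Q^\pi$ is represented by the class. This goal includes learning an optimal policy under $Q^\star$-realizability. A version of it for linear state values and a simulator was studied in \citep{tensorplan}. Our results are:
\begin{itemize}
\item an implicit TD control algorithm for general function classes, based on a lemma that bounds the TD features uniformly over states (Lemma \ref{lem:core} and Algorithm \ref{alg});
\item a regret bound in terms of the peak number, valid at all times, for all nonincreasing step sizes, and with no assumption on the dynamics (Theorem \ref{thm:upper});
\item a lower bound for every class (Theorem \ref{thm:lower}), and the resulting characterization of the minimax regret of finite classes (Corollary \ref{cor:minimax});
\item a necessary and sufficient condition for sublinear regret with classes of any cardinality (Theorem \ref{thm:iff}).
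\end{itemize}
Table \ref{tab} compares the assumptions with earlier work. The results concern the number of episodes. The algorithm stores one weight per function, and we make no claim of computational efficiency.

Several ingredients have precedents. The peak number is a one-sided relative of the star number \citep{hanneke,frsx}. Independence numbers and implicit shrinkage of importance weights are used for bandits with feedback graphs \citep{graphs,kocak}. Rewarding a function for its initial value comes from feel-good posterior sampling \citep{zhang,dann}. Letting the highest bidder act and paying it the next bid appears in Baum's economy of agents \citep{baum}. The new step is a nested sequence of subclasses, one for each stage of the episode. It ensures that every TD error is a valid test of a substantial fraction of the class, at a cost that adds up over the stages instead of multiplying.

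Section \ref{sec:back} sets up the problem and describes the obstacle. Section \ref{sec:alg} constructs the algorithm, Section \ref{sec:theory} states the theorems, and Section \ref{sec:ex} gives examples. Section \ref{sec:conc} concludes. Proofs are in the appendices.

\begin{table}[t]
\centering
\small
\begin{tabular}{|c|c|c|c|c|}
\hline
\textbf{Paper} & General class & Stochastic & No completeness & Complexity $\perp$ Env\\ \hline
Wen and Van Roy \citep{wen} & \checkmark & $\times$ & \checkmark & \checkmark\\ \hline
Dong et al.\ \citep{dong} & $\times$ & \checkmark & \checkmark & \checkmark\\ \hline
Jiang et al.\ \citep{jiang}, Du et al.\ \citep{du} & \checkmark & \checkmark & \checkmark & $\times$\\ \hline
Xie et al.\ \citep{xie} & \checkmark & \checkmark & $\times$ & $\times$\\ \hline
Zhao et al.\ \citep{zhao} & \checkmark & \checkmark & $\times$ & \checkmark\\ \hline
\textbf{This paper} & \checkmark & \checkmark & \checkmark & \checkmark\\ \hline
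\end{tabular}
\caption{Guarantees for online policy learning with value function approximation. ``Stochastic'' is checked if random transitions are allowed. ``Complexity $\perp$ Env'' is checked if the complexity measure in the general bound is determined by the function class alone.}
\label{tab}
\end{table}

\section{Background}\label{sec:back}
\subsection{Value function}
\noindent We consider episodic Markov decision processes (MDPs) with horizon $H$. The state space and the action sets $\mathcal A(x)$ are finite but of unrestricted size. The stage $h\in\{1,\dots,H\}$ is part of the state, and rewards are random variables in $[-1,1]$. For a Markov policy $\pi$,
$$
Q^\pi(x,a)=\E\{r+V^\pi(x')\mid x,a\},\qquad V^\pi(x)=\sum_a\pi(a\mid x)Q^\pi(x,a).
$$
All state-value functions are zero at stage $H+1$. In episode $k$ the learner observes an initial state $x_{k,1}$, takes $H$ actions, and receives rewards $r_{k,1},\dots,r_{k,H}$. Unless stated otherwise, the initial states are arbitrary and may depend on earlier episodes. The regret against $\pi$ is
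$$
\Reg_n(\pi)=\E\sum_{k=1}^n\Big\{V^\pi(x_{k,1})-\sum_{h=1}^H r_{k,h}\Big\}.
$$

An approximator is a nonempty class $\F$ of functions from an input set $\Z$ to $[0,1]$. To apply it to an MDP, the learner is given an input $z(x,a)\in\Z$ and an offset $b(x,a)\in[-1,1]$ for each state-action pair. We write
$$
Q_f(x,a)=b(x,a)+f(z(x,a)),\qquad V_f(x)=\max_{a}Q_f(x,a).
$$
The offset is a known baseline and may be zero. So that some values can be declared known, we adjoin to $\Z$ a null input $z_0$ at which every $f$ is zero. A policy $\pi$ is \emph{realizable} if $Q^\pi=Q_f$ for some $f\in\F$. The minimax regret is
$$
\mathcal R_n(\F)=\inf_{\text{algorithms}}\ \sup\ \Reg_n(\pi),
$$
where the supremum is over MDPs of horizon $H$, inputs, offsets, initial states and realizable policies. We write $\mathcal R_n^{\mathrm{iid}}(\F)$ when the initial states are restricted to be i.i.d. Thus $\mathcal R_n^{\mathrm{iid}}(\F)\le\mathcal R_n(\F)$.

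\subsection{Temporal difference learning}
\noindent A standard TD step moves a weight vector by $\alpha\delta\phi$, where $\delta$ is the TD error and $\phi$ is a feature vector. The implicit step \citep{tamar,kim} moves it by the solution $\Delta$ of
\begin{equation}\label{eq:implicit}
\Delta=\alpha(\delta\phi-\phi\phi^\top\Delta),\qquad\text{that is,}\qquad \Delta=\frac{\alpha}{1+\alpha\|\phi\|^2}\,\delta\phi .
\end{equation}
For a finite class $\F$, we use one weight $w(f)$ per function and let $p(f)\propto e^{w(f)}$. Features are functions on $\F$, with squared norm $\|\phi\|_p^2=\E_p\phi^2$. If a prediction is backed by a set $G\subseteq\F$, we credit its TD error to that set through the feature
$$
\phi=\I_G/p(G),\qquad\text{for which}\qquad \E_p\phi=1,\quad \|\phi\|_p^2=1/p(G).
$$

\subsection{The obstacle in control}
\noindent If $v_h$ is the prediction at stage $h$ and $v_{H+1}=0$, the TD errors $\delta_h=r_h+v_{h+1}-v_h$ satisfy
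\begin{equation}\label{eq:tele}
\sum_{h=1}^H\delta_h=\sum_{h=1}^H r_h-v_1 .
\end{equation}
A return below the initial prediction must therefore appear as negative TD errors. To learn from them, we need $v_{h+1}$ to be at least the next value claimed by each function being tested. Otherwise a correct function could be penalized.

Taking the maximum over $\F$ meets this requirement. However, the maximum may be backed by a set of tiny mass, so the feature norm can be huge. Applying \eqref{eq:implicit} at each transition would control the size of the update, but it would give the errors $\delta_h$ different weights and destroy \eqref{eq:tele}. Discarding the functions that make poorly backed claims does not immediately help either, because other claims then lose their backing.

\section{Implicit temporal difference learning for control}\label{sec:alg}
\subsection{Bounding the feature norm at all states}
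\noindent The following quantity measures how many functions can each stand above the rest somewhere.

\begin{definition}[Peak number]
Let $\eps\ge0$. Functions $f_1,\dots,f_N\in\F$ form an $\eps$-peak family if there are $z_1,\dots,z_N\in\Z$ such that
$$
f_i(z_i)>f_j(z_i)+\eps\qquad\text{for all }i\ne j .
$$
The peak number $N_\eps=N_\eps(\F)\ge1$ is the supremum of the sizes of such families.
\end{definition}

Passing to a subclass or increasing $\eps$ cannot increase the peak number. Fix $\eps$, and define the \emph{supporters} of $f$ at $z$ by
$$
S(f,z)=\{g\in\F: g(z)\ge f(z)-\eps\}.
$$
For a finite set $C\subseteq\F$ with positive weights $p$, and for $m>0$, define
$$
\core_m(C)=\{f\in C:\ p(S(f,z)\cap C)\ge m\ \text{ for all }z\in\Z\}.
$$

\begin{lemma}\label{lem:core}
For every such $C$, $p$ and $m$, we have $p(C\setminus\core_m(C))\le 2N_\eps m$.
\end{lemma}

Repeating this operation may eventually exhaust the class, but an episode needs only $H$ repetitions. Set $C_{H+1}=\F$ and $C_h=\core_m(C_{h+1})$, so that $C_1\subseteq\dots\subseteq C_{H+1}$. The total mass removed is at most $2N_\eps Hm$. At stage $h$ we predict with the maximum over $C_h$ and bootstrap from the maximum over $C_{h+1}$. Every prediction then has supporters of mass at least $m$ inside $C_{h+1}$, and the bootstrapped value is at least the next value claimed by each of them.

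\subsection{Implicit TD control algorithm}
\noindent With these cores, every feature in an episode has squared norm at most $1/m$. We replace the matrix $\phi\phi^\top$ in \eqref{eq:implicit} by a scalar bound $L$ for the whole episode. If $d$ is the update direction of the episode, the increment solves $\Delta=\alpha(d-L\Delta)$. All stages share the step size $\alpha/(1+\alpha L)$, so \eqref{eq:tele} is preserved.

\begin{algorithm}[!h]
\caption{Implicit TD control}\label{alg}
\textbf{Input:} finite class $\F$, scale $\eps\in[0,1]$, a number $N\ge N_\eps(\F)$, step sizes $(\alpha_k)_{k\in\mathbb N}$. Set $w_1=0$.

\textbf{For} each episode $k\in\mathbb N$ \textbf{do} (omitting the index $k$ within the episode):
\begin{enumerate}
\item Observe $x_1$ and set $p(f)\propto e^{w_k(f)}$. Draw a fresh $u\sim\mathrm{Uniform}(0,1)$ and set $m=u/(2NH)$.
\item Set $C_{H+1}=\F$ and $C_h=\core_m(C_{h+1})$ for $h=H,\dots,1$.
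\item For $h=1,\dots,H$, choose $(f_h,a_h)$ maximizing $Q_f(x_h,a)$ over $C_h\times\mathcal A(x_h)$. Take action $a_h$, observe $r_h$ and $x_{h+1}$, and set
$$
v_h=Q_{f_h}(x_h,a_h),\qquad G_h=S(f_h,z(x_h,a_h))\cap C_{h+1},\qquad \phi_h=\I_{G_h}/p(G_h).
$$
\item With $v_{H+1}=0$, compute the TD errors and the update direction:
$$
\delta_h=r_h+v_{h+1}-v_h,\qquad d_k(f)=V_f(x_1)+\sum_{h=1}^H(\delta_h+2\eps)\phi_h(f).
$$
\item With $L_k=7H/m$, update
$$
w_{k+1}=\frac{\alpha_{k+1}}{\alpha_k}\Big(w_k+\frac{\alpha_k}{1+\alpha_kL_k}\,d_k\Big).
$$
\end{enumerate}
\end{algorithm}

Algorithm \ref{alg} has three further components. The random level $u$ makes the initial prediction optimistic on average. The term $V_f(x_1)$ favors functions that promise a high return. The term $2\eps$ compensates for the slack in the definition of a supporter and for approximation error. The next lemma collects the properties of the update.

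\begin{lemma}\label{lem:update}
In every episode $p(C_1)\ge1-u>0$, so the algorithm is well defined. Moreover,
$$
\max_f|d_k(f)|\le L_k,\qquad \E_p d_k^2\le 8HL_k,\qquad
\E_p d_k=\E_{f\sim p}V_f(x_1)-v_1+\sum_{h=1}^Hr_h+2H\eps .
$$
\end{lemma}

\section{Theoretical analysis}\label{sec:theory}
\noindent The upper bound uses one assumption, which concerns only the comparison policy.

\begin{assumption}[Approximate realizability]\label{as:real}
There is $f_\star\in\F$ with $\|Q_{f_\star}-Q^\pi\|_\infty\le\eps/2$.
\end{assumption}

\subsection{Finite-time analysis of implicit TD control}
\begin{theorem}[Regret of implicit TD control]\label{thm:upper}
Let $2\le|\F|<\infty$. Run Algorithm \ref{alg} with any positive nonincreasing step sizes, and put $c_k=14NH^2\alpha_k$. In every MDP, for every policy $\pi$ satisfying Assumption \ref{as:real},
\begin{equation}\label{eq:main}
\Reg_n(\pi)\le\frac{\log|\F|}{\alpha_n}+14H\sum_{k=1}^nc_k\log\Big(1+\frac1{c_k}\Big)+3\eps Hn,\qquad\forall n\in\mathbb N .
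\end{equation}
In particular, the constant step size $\alpha=\frac1{14}\{\log|\F|/(NH^3n\log 3n)\}^{1/2}$ gives
\begin{equation}\label{eq:tuned}
\Reg_n(\pi)\le28\sqrt{NH^3n\log|\F|\log 3n}+3\eps Hn .
\end{equation}
\end{theorem}

\begin{remark}
Neither the parameters of the algorithm nor the bound depend on the environment. With $\alpha_k=\alpha_1/\sqrt k$, the first two terms of \eqref{eq:main} are $\tilde{\mathcal O}(\sqrt n)$ for every $\alpha_1>0$. The norm bound $L_k$ has infinite expectation, and the implicit shrinkage turns this divergence into a logarithm. A lower cutoff on $u$, tied to the step size, would serve the same purpose.
\end{remark}

\begin{remark}\label{rem:net}
For an infinite class, apply the theorem to a subclass that is an $\eps/2$-net in the supremum norm, when a finite net exists. The peak number does not increase, and $\log|\F|$ becomes a metric entropy.
\end{remark}

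\begin{remark}
The proof uses the environment only through the bound on the rewards and the one-sided inequality
\begin{equation}\label{eq:cert}
\E\{r_h+V_{f_\star}(x_{h+1})\mid\text{history through }a_h\}\ge Q_{f_\star}(x_h,a_h)-\eps .
\end{equation}
The same bound therefore holds against the benchmark $V_{f_\star}(x_{k,1})$ in any environment that satisfies \eqref{eq:cert}. The environment may be nonstationary or controlled by an opponent.
\end{remark}

\subsection{Necessity of the peak number}
\begin{theorem}[Lower bound for every class]\label{thm:lower}
Let $H\ge2$ and $\eps>0$. If $\F$ contains an $\eps$-peak family of size $N\ge2$, then
$$
\mathcal R_n^{\mathrm{iid}}(\F)\ge\frac1{20}\min\big\{\eps Hn,\ \sqrt{NHn}\big\},\qquad\forall n\in\mathbb N .
$$
This holds even if the initial state is fixed and the realizable policy is optimal from that state.
\end{theorem}

To compare the two bounds, define the following function of the number of transitions $T$:
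$$
\mathcal C_\F(T)=\sup_{\eps>0}\min\big\{\eps T,\ \sqrt{(N_\eps-1)T}\big\}.
$$

\begin{corollary}[Minimax regret]\label{cor:minimax}
Let $2\le|\F|<\infty$, $H\ge2$, $n\in\mathbb N$ and $T=Hn$. Then
$$
\frac1{20}\,\mathcal C_\F(T)\ \le\ \mathcal R_n^{\mathrm{iid}}(\F)\ \le\ \mathcal R_n(\F)\ \le\ 30H\sqrt{\log|\F|\log 3n}\,\big\{\mathcal C_\F(T)+\sqrt T\big\}.
$$
\end{corollary}

\begin{remark}
The term $\sqrt T$ is at most $\mathcal C_\F(T)$ as soon as $N_{1/\sqrt T}\ge2$. This holds for all large $T$ unless $\F$ is totally ordered pointwise. The factor $\sqrt{\log|\F|}$ cannot be removed from the bound on $\mathcal R_n$; see Section \ref{sec:thr}.
\end{remark}

\begin{remark}
The hard instances are repeated multi-armed bandits with known transitions. Corollary \ref{cor:minimax} thus says that, for every finite class, unknown stochastic dynamics cost at most a factor of $H$ and logarithms beyond a bandit problem contained in the class, apart from the term $\sqrt T$.
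\end{remark}

\begin{remark}\label{rem:scope}
The lower bound uses $N$ actions, nonzero offsets, and a policy that may act suboptimally at states it never visits. If the number of actions is bounded, or if $Q^\star$ itself is known to be realizable, a small peak number remains sufficient. We do not claim that it is necessary in those narrower problems.
\end{remark}

\subsection{Classes of arbitrary cardinality}
\noindent With i.i.d.\ initial states, learnability depends on the peak number alone.

\begin{theorem}[Characterization of learnability]\label{thm:iff}
Fix $H\ge2$, and let $\F$ be any nonempty class of functions from $\Z$ to $[0,1]$. Then
$$
\lim_{n\to\infty}\mathcal R_n^{\mathrm{iid}}(\F)/n=0\qquad\Longleftrightarrow\qquad N_\eps(\F)<\infty\ \text{ for every }\eps>0 .
$$
\end{theorem}

\begin{remark}
This theorem covers classes with no finite net in the supremum norm, such as the nondecreasing functions on the real line. Its proof uses a different algorithm, whose sample size is exponential in $H$. The polynomial bounds of Theorem \ref{thm:upper} require a finite net.
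\end{remark}

\section{Examples}\label{sec:ex}
\subsection{Maxima of monotone components}
\noindent Let $f_\theta(z)=\max_{i\le d}g_i(z,\theta_i)$, where each $g_i$ is known and nondecreasing in the scalar $\theta_i$. No continuity is required. This family includes state aggregation \citep{dong} and max-plus linear approximation \citep{maxplus}.

Assign to each member of a peak family a coordinate that attains its maximum at its peak. In that coordinate, its parameter is strictly larger than that of every other member. Distinct members thus receive distinct coordinates, and $N_0\le d$. If each $\theta_i$ takes $M$ values, \eqref{eq:tuned} bounds the regret by $28d\sqrt{H^3n\log M\log 3n}$.

\subsection{Values that are monotone in a score}
\noindent Suppose that, for each stage and action, $Q^\star\in[0,1]$ is an unknown nondecreasing function of a known score of the state, such as a health index in a treatment problem. Take $\Z=\{1,\dots,J\}\times\{1,\dots,M\}$, where $J$ counts stage-action pairs and $M$ counts score levels. Let $\F$ consist of the functions that are nondecreasing in the score.

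If two peaks share their first coordinate and $z_i$ has a higher score than $z_j$, then $f_i(z_i)>f_j(z_i)+\eps\ge f_j(z_j)+\eps$. Hence $N_\eps\le J(1+1/\eps)$. Rounding the values gives an $\eps/2$-net of log-cardinality at most $J\lceil1/\eps\rceil\log(M+1)$. By Remark \ref{rem:net}, the best choice of $\eps$ gives regret
$$
\mathcal O\big(J^{1/2}H^{5/4}n^{3/4}\{\log(M+1)\log 3n\}^{1/4}\big).
$$
The transitions need not preserve monotonicity, and they may depend on more than the score.

\subsection{Linear classes}
\noindent Let $f_\theta(z)=(1+\theta^\top z)/2$ for unit vectors $\theta,z\in\mathbb R^d$. There are $e^{\Omega(d)}$ unit vectors with pairwise inner products below $1/2$, and they give a $1/4$-peak family. By Theorem \ref{thm:lower}, the regret is linear in $Hn$ until $Hn$ is exponential in $d$, although this class has small eluder dimension. This is consistent with the stronger lower bound of \citep{weiszlb}, which holds under $Q^\star$-realizability.

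\subsection{Thresholds: separation from earlier complexity measures}\label{sec:thr}
\noindent Let $M=2^\ell$. For $\theta\in\{1,\dots,M\}$, put $f_\theta(c,+)=\I\{\theta\ge c\}$ and $f_\theta(c,-)=\I\{\theta<c\}$. A peak family has at most one peak of each sign, so $N_0=2$.

Consider an MDP with zero offsets and $H=\ell+2$. Its first $\ell$ stages form a binary search tree on $\{1,\dots,M\}$. At a node with split $c$, moving right has input $(c,+)$ and moving left has input $(c,-)$. Leaf $j$ has one action, with input $(j,+)$. It leads to a state with one action, with input $(j+1,+)$. Give each transition the reward $Q_{f_M}(x,a)-V_{f_M}(x')$, so that $Q^\star=Q_{f_M}$.

The greedy policy of $f_j$ reaches leaf $j$. For $j<M$, the Bellman residual of $f_\theta$ at that leaf is $\I\{\theta=j\}$. The matrix of average Bellman errors therefore contains an identity matrix of order $M-1$. So the Bellman rank and the Bellman eluder dimension are at least $2^{H-2}-1$. The coverability coefficient is at least $2^{H-2}$, because each leaf can be reached with probability one. In contrast, Theorem \ref{thm:upper} gives regret $\tilde{\mathcal O}(H^2\sqrt n)$ in every MDP of this horizon that the class realizes.

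The same class shows that the logarithm of the cardinality is needed. Let $H=2$, draw $\theta$ uniformly, and let $c_k$ be the $k$th split in the binary search for $\theta$. Episode $k\le\ell$ starts with two actions having inputs $(c_k,\pm)$ and rewards $f_\theta(c_k,\pm)$. Its second stage has null input and zero reward. Any learner errs with probability $1/2$ in each episode. Thus $\mathcal R_\ell(\F)\ge\ell/2$, whereas $\mathcal C_\F(2\ell)\le\sqrt{2\ell}$.

\section{Conclusion}\label{sec:conc}
\noindent A value function class lets a learner compete with every policy it represents, in every environment, exactly when its peak number is finite at all scales. The peak number bounds the cost of keeping TD features small at all states simultaneously. Once the features are bounded in this way, an implicit step size yields regret bounds with no assumption on the dynamics.

Several questions remain open. The upper and lower bounds differ by a factor of $H$. We do not know whether the dependence on $\log|\F|$ can be removed for i.i.d.\ initial states while keeping a bound polynomial in $H$. Efficient implementations for structured classes, and characterizations for the narrower problems of Remark \ref{rem:scope}, are also of interest.

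\appendix
\section{Proofs of preliminary results}
\begin{proof}[Proof of Lemma \ref{lem:core}]
The argument is a weighted form of Tur\'an's theorem \citep{motzkin}. Let $D=C\setminus\core_m(C)$, and assume that $D$ is nonempty. For each $f\in D$, choose $z_f$ with $p(S(f,z_f)\cap C)<m$. Join distinct $f,g\in D$ by an edge if $g\in S(f,z_f)$ or $f\in S(g,z_g)$.

If $f$ and $g$ are not joined, then $f(z_f)>g(z_f)+\eps$ and $g(z_g)>f(z_g)+\eps$. Every independent set is therefore an $\eps$-peak family and has at most $N_\eps$ elements.

Let $\Gamma_f$ consist of $f$ and its neighbors. Give each $f\in D$ an independent exponential clock of rate $p(f)$. The vertices $f$ whose clock rings first within $\Gamma_f$ form an independent set. Taking its expected size gives
$$
\sum_{f\in D}\frac{p(f)}{p(\Gamma_f)}\le N_\eps .
$$
Since $f\in S(f,z_f)$, the definition of the edges gives
$$
\sum_{f\in D}p(f)p(\Gamma_f)\le\sum_{f,g\in D}p(f)p(g)\big[\I\{g\in S(f,z_f)\}+\I\{f\in S(g,z_g)\}\big]\le2m\,p(D).
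$$
By the Cauchy--Schwarz inequality, $p(D)^2\le N_\eps\cdot2m\,p(D)$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:update}]
Applying Lemma \ref{lem:core} $H$ times gives $p(C_1)\ge1-2NHm=1-u$. Since $f_h\in\core_m(C_{h+1})$, we have $p(G_h)\ge m$. Hence $0\le\phi_h\le1/m$ and $\E_p\phi_h=1$.

All values $V_f$ and $v_h$ lie in $[-1,2]$. Thus $|\delta_h|\le4$ and $|\delta_h+2\eps|\le6$. Using $m\le1/2$, we obtain
$$
|d_k(f)|\le2+6H/m\le7H/m=L_k,\qquad \E_p|d_k|\le2+6H\le8H .
$$
The product of these two bounds controls $\E_pd_k^2$. The formula for $\E_pd_k$ follows from $\E_p\phi_h=1$ and \eqref{eq:tele}.
\end{proof}

\section{Theoretical analysis for implicit TD control}
\noindent Let $\mathcal H_k$ denote the history before episode $k$ together with its initial state. The distribution $p$ of episode $k$ is determined by $\mathcal H_k$, and $u$ is independent of $\mathcal H_k$. We first show that restricting to the innermost core loses no optimism on average.

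\begin{lemma}\label{lem:opt}
In every episode, $\E(v_1\mid\mathcal H_k)\ge\E_{f\sim p}V_f(x_1)$.
\end{lemma}
\begin{proof}
Fix $t\in\mathbb R$ and let $B_t=\{f:V_f(x_1)\ge t\}$. If $u<p(B_t)$, then $p(C_1)+p(B_t)>1$, so $C_1$ meets $B_t$. In that case $v_1=\max_{f\in C_1}V_f(x_1)\ge t$. Therefore $\mathbb P(v_1\ge t\mid\mathcal H_k)\ge p(B_t)$ for all $t$. Integrating over $t\in[-1,2]$ proves the lemma.
\end{proof}

Next we show that the TD terms do not penalize $f_\star$ in expectation. This holds whether or not $f_\star$ belongs to any of $C_1,\dots,C_H$.

\begin{lemma}\label{lem:honest}
Under Assumption \ref{as:real}, $\E\{d_k(f_\star)\mid\mathcal H_k,u\}\ge V_{f_\star}(x_1)$.
\end{lemma}
\begin{proof}
The assumption gives
\begin{equation}\label{eq:V}
V^\pi(x)\le\max_aQ^\pi(x,a)\le V_{f_\star}(x)+\eps/2 .
\end{equation}
By the Bellman equation for $\pi$,
$$
Q_{f_\star}(x,a)\le\E\{r+V^\pi(x')\mid x,a\}+\eps/2\le\E\{r+V_{f_\star}(x')\mid x,a\}+\eps,
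$$
which is \eqref{eq:cert}.

Let $\E_h$ denote expectation given $\mathcal H_k$, $u$ and the episode through $a_h$. This information determines $v_h$, $\phi_h$ and all the cores. If $f_\star\notin G_h$, then $\phi_h(f_\star)=0$. If $f_\star\in G_h$, the two conditions defining $G_h$ give
$$
v_h\le Q_{f_\star}(x_h,a_h)+\eps\qquad\text{and}\qquad v_{h+1}\ge V_{f_\star}(x_{h+1}).
$$
The first holds because $f_\star$ supports $f_h$ at $z(x_h,a_h)$ and the offset is common to both functions. The second holds because $f_\star\in C_{h+1}$; for $h=H$ both sides are zero. Together with \eqref{eq:cert}, they give $\E_h\delta_h\ge-2\eps$.

In either case, $\E_h\{(\delta_h+2\eps)\phi_h(f_\star)\}\ge0$. Summing over $h$ proves the lemma.
\end{proof}

The last lemma is the standard exponential weights inequality, applied to the shrunken directions. Write $p_k$ for the distribution in episode $k$, and let $\kappa_k=1/(1+\alpha_kL_k)$.

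\begin{lemma}\label{lem:ew}
With probability one, for every $f\in\F$ and $n\in\mathbb N$,
$$
\sum_{k=1}^n\kappa_k\{d_k(f)-\E_{p_k}d_k\}\le\frac{\log|\F|}{\alpha_n}+8H\sum_{k=1}^n(1-\kappa_k).
$$
\end{lemma}
\begin{proof}
Let $D_k=\sum_{j\le k}\kappa_jd_j$. By induction, $w_k=\alpha_kD_{k-1}$. Define
$$
\Psi_\alpha(D)=\frac1\alpha\log\Big\{\frac1{|\F|}\sum_{g\in\F}e^{\alpha D(g)}\Big\},
$$
which is nondecreasing in $\alpha>0$ by Jensen's inequality. Lemma \ref{lem:update} gives $|\alpha_k\kappa_kd_k|\le\alpha_k\kappa_kL_k=1-\kappa_k\le1$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
\begin{align*}
\Psi_{\alpha_k}(D_k)-\Psi_{\alpha_k}(D_{k-1})&=\frac1{\alpha_k}\log\E_{p_k}e^{\alpha_k\kappa_kd_k}\\
&\le\kappa_k\E_{p_k}d_k+8H\alpha_k\kappa_k^2L_k\\
&\le\kappa_k\E_{p_k}d_k+8H(1-\kappa_k).
\end{align*}
Sum over $k$, using $\Psi_{\alpha_1}(D_0)=0$ and $\Psi_{\alpha_{k+1}}(D_k)\le\Psi_{\alpha_k}(D_k)$. The lemma follows because $\Psi_{\alpha_n}(D_n)\ge D_n(f)-\log|\F|/\alpha_n$.
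\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
For episode $k$, define
$$
Y_k=V_{f_\star}(x_1)-\E_{p_k}d_k=\Big\{V_{f_\star}(x_1)-\sum_{h=1}^Hr_h\Big\}+\big\{v_1-\E_{f\sim p_k}V_f(x_1)\big\}-2H\eps,
$$
where the second equality is Lemma \ref{lem:update}. By Lemma \ref{lem:opt} and \eqref{eq:V},
\begin{equation}\label{eq:regY}
\Reg_n(\pi)\le\sum_{k=1}^n\E Y_k+(2H+\tfrac12)\eps n\le\sum_{k=1}^n\E Y_k+3\eps Hn .
\end{equation}
The factor $\kappa_k$ is a function of $u$, and $\kappa_kd_k$ is bounded. Lemma \ref{lem:honest} therefore gives
$$
\E(\kappa_kY_k)\le\E\big[\kappa_k\{d_k(f_\star)-\E_{p_k}d_k\}\big].
$$
Also $Y_k\le(2+H)+3\le6H$, so $Y_k\le\kappa_kY_k+6H(1-\kappa_k)$. Combining these two inequalities with Lemma \ref{lem:ew},
$$
\sum_{k=1}^n\E Y_k\le\frac{\log|\F|}{\alpha_n}+14H\sum_{k=1}^n\E(1-\kappa_k).
$$
Finally, $\alpha_kL_k=c_k/u$, and hence
$$
\E(1-\kappa_k)=\int_0^1\frac{c_k}{u+c_k}\,du=c_k\log(1+1/c_k).
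$$
Substituting into \eqref{eq:regY} proves \eqref{eq:main}.

For the stated constant step size, $c_k=c=\{NH\log|\F|/(n\log 3n)\}^{1/2}$. Since $\log3n\le1.1n$ and $\log|\F|\ge\log2$, we have $1+1/c\le1+1.3n\le3n$. Each of the first two terms of \eqref{eq:main} is then at most $14\sqrt{NH^3n\log|\F|\log3n}$. This proves \eqref{eq:tuned}.
\end{proof}

\section{Theoretical analysis of the minimax regret}
\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $(f_i,z_i)_{i\le N}$ be the peak family; its existence forces $\eps<1$. Put
$$
T'=n\lfloor H/2\rfloor\ge Hn/3,\qquad\Delta=\min\big\{\eps,\sqrt{N/(8T')}\big\}.
$$
We construct MDPs $\mathcal M_0,\dots,\mathcal M_N$ with common states, transitions, inputs and offsets. An episode starts at $s_1$ and has $\lfloor H/2\rfloor$ rounds of two stages. If $H$ is odd, we append one stage with null input, zero offset and zero reward. Round $l$ proceeds as follows.
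\begin{itemize}
\item At state $s_l$ there are $N$ actions. Action $i$ has input $z_i$ and offset $-f_i(z_i)$, and it leads to state $(l,i)$. In $\mathcal M_j$, its reward lies in $\{-1,1\}$ and has mean $-\Delta\I\{i\ne j\}$.
\item At state $(l,i)$ there are $N$ actions. Action $i'$ has the deterministic reward
$$
\rho_{ii'}=f_{i'}(z_i)-f_i(z_i)+\Delta\I\{i'\ne i\}.
$$
It has null input and offset $\rho_{ii'}$, and it ends the round.
\end{itemize}
The peak property and $\Delta\le\eps$ give $\rho_{ii'}\in[-1,0]$, with $\rho_{ii}=0$. All mean rewards are thus nonpositive.

For $j\ge1$, let $\pi_j$ take action $j$ in both stages of every round. In $\mathcal M_j$ we have $V^{\pi_j}(s_l)=0$ for all $l$, so $\pi_j$ is optimal from $s_1$. Moreover,
$$
Q^{\pi_j}((l,i),i')=\rho_{ii'},\qquad Q^{\pi_j}(s_l,i)=-\Delta\I\{i\ne j\}+\rho_{ij}=f_j(z_i)-f_i(z_i).
$$
Hence $Q^{\pi_j}=Q_{f_j}$, and $\pi_j$ is realizable in $\mathcal M_j$.

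The rest is the usual bandit argument \citep{auer}. Let $T_j$ count the uses of action $j$ at the states $s_l$, and let $\E_j$ denote expectation in $\mathcal M_j$. The regret against $\pi_j$ in $\mathcal M_j$ is at least $\Delta(T'-\E_jT_j)$.

The models $\mathcal M_0$ and $\mathcal M_j$ differ only in the reward of that action. The Kullback--Leibler divergence between its two laws is at most their $\chi^2$-divergence, which is $\Delta^2$. By the chain rule and Pinsker's inequality,
$$
\E_jT_j\le\E_0T_j+T'\Delta\sqrt{\E_0T_j/2}.
$$
Average over $j$, using $\sum_jT_j=T'$ and the concavity of the square root:
$$
\frac1N\sum_{j=1}^N\E_jT_j\le\frac{T'}N+T'\Delta\sqrt{\frac{T'}{2N}}\le\frac34T' .
$$
For some $j$, the regret is therefore at least $\Delta T'/4\ge\frac14\min\{\eps Hn/3,\sqrt{NHn/24}\}$. This implies the theorem.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:minimax}]
The lower bound follows from Theorem \ref{thm:lower}, since scales with $N_\eps=1$ contribute zero to $\mathcal C_\F(T)$.

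For the upper bound, let $B=\mathcal C_\F(T)+\sqrt T$ and $\eps=\min\{1,B/T\}$. If $\eps=1$, then $N_\eps=1$. Otherwise $\eps T>\mathcal C_\F(T)$, and the definition of $\mathcal C_\F$ forces $\sqrt{(N_\eps-1)T}\le\mathcal C_\F(T)$. In both cases $\sqrt{N_\eps T}\le B$ and $\eps T\le B$. By \eqref{eq:tuned} with $N=N_\eps$,
$$
\mathcal R_n(\F)\le\big(28H\sqrt{\log|\F|\log3n}+3\big)B .
$$
The claim follows because $3\le2H\sqrt{\log2\log3}$ for $H\ge2$.
\end{proof}

\section{Theoretical analysis for classes of arbitrary cardinality}
\noindent We use the following result of Alon, Ben-David, Cesa-Bianchi and Haussler \citep{abch}. Points $z_1,\dots,z_q$ are $\eta$-shattered if there are levels $y_1,\dots,y_q$ such that, for every $I\subseteq\{1,\dots,q\}$, some $f\in\F$ has $f(z_i)\ge y_i+\eta$ for $i\in I$ and $f(z_i)\le y_i-\eta$ for $i\notin I$. Let $M(\eta,t)$ be the largest, over sets of at most $t$ inputs, of the smallest size of a subclass that approximates every member of $\F$ within $\eta$ on that set. If the $\eta$-shattered sets have bounded size for each $\eta>0$, then
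\begin{equation}\label{eq:abch}
\log M(\eta,t)=\mathcal O(\log^2t)\qquad\text{as }t\to\infty,\text{ for each }\eta>0 .
\end{equation}
The choices $I=\{i\}$ produce an $\eta$-peak family of size $q$. Thus \eqref{eq:abch} holds whenever $N_\eta<\infty$ for all $\eta>0$.

\begin{lemma}\label{lem:uc}
Suppose $N_\eta<\infty$ for all $\eta>0$. Let $\xi,\xi_1,\dots,\xi_t$ be i.i.d. Suppose that $\xi$ determines a set $Z(\xi)$ of at most $q$ inputs, taken from some finite subset of $\Z$, and that
$$
|\ell_f(\xi)|\le R,\qquad|\ell_f(\xi)-\ell_g(\xi)|\le\Lambda\max_{z\in Z(\xi)}|f(z)-g(z)|\qquad\text{for all }f,g\in\F .
$$
Then $\E\sup_f|t^{-1}\sum_{i}\ell_f(\xi_i)-\E\ell_f(\xi)|$ tends to zero as $t\to\infty$, at a rate that depends only on $\F,q,R$ and $\Lambda$.
\end{lemma}
\begin{proof}
Symmetrize and condition on the sample. Replace $\F$ by an $\eta$-net on the at most $qt$ inputs involved, and apply the maximal inequality for finitely many sub-Gaussian variables. The expectation is at most
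$$
2\Lambda\eta+2R\sqrt{2\log\{2M(\eta,qt)\}/t}.
$$
By \eqref{eq:abch}, the second term tends to zero for each fixed $\eta$.
\end{proof}

The next lemma reduces every action set to a bounded size. It combines a fractional cover with sampling, in the manner of \citep{domination}.

\begin{lemma}\label{lem:actions}
Suppose $N_\eta<\infty$ for all $\eta>0$, and let $\eps\in(0,1]$. There is $K\ge2$, depending only on $\F$ and $\eps$, with the following property. Every state $x$ has a list of actions $a^1,\dots,a^K$, determined by its inputs and offsets, such that
$$
\max_{i\le K}Q_f(x,a^i)\ge V_f(x)-4\eps\qquad\text{for all }f\in\F .
$$
\end{lemma}
\begin{proof}
Let $A_f=\{a:Q_f(x,a)\ge V_f(x)-2\eps\}$ and $m=\eps/(9N_\eps)$. Take any finitely supported distribution $p$ on $\F$. At most $4/\eps$ intervals of length $\eps$ cover $[-1,2]$. So the support of $p$ has a subset $C$ with $p(C)\ge\eps/4$ on which $V_f(x)$ varies by at most $\eps$.

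Since $2N_\eps m<\eps/4$, Lemma \ref{lem:core} yields some $f\in\core_m(C)$. Let $a$ be greedy for $f$. Every $g\in S(f,z(x,a))\cap C$ satisfies
$$
Q_g(x,a)\ge V_f(x)-\eps\ge V_g(x)-2\eps .
$$
Hence $p\{g:a\in A_g\}\ge m$. There are finitely many distinct sets $A_f$, so the minimax theorem gives a distribution $\nu$ on $\mathcal A(x)$ with $\nu(A_f)\ge m$ for all $f\in\F$.

For $y$ in the finite grid $\eps\mathbb Z\cap[-2,2]$, let $\ell_{f,y}(a)$ be $\{Q_f(x,a)-y\}/\eps+3$, clipped to $[0,1]$. Apply Lemma \ref{lem:uc} for each $y$, with $q=R=1$ and $\Lambda=1/\eps$. For some $K$ depending only on $\F$ and $\eps$, there is a sample $a^1,\dots,a^K$ on which every $\ell_{f,y}$ has empirical mean within $m/2$ of its mean under $\nu$.

Given $f$, take $y=\eps\lfloor V_f(x)/\eps\rfloor$. Then $\ell_{f,y}=1$ on $A_f$, so its empirical mean is positive. Some $a^i$ therefore has $Q_f(x,a^i)>y-3\eps\ge V_f(x)-4\eps$.
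\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:iff}]
If $N_\eps=\infty$ for some $\eps>0$, Theorem \ref{thm:lower} with arbitrarily large $N$ gives $\mathcal R_n^{\mathrm{iid}}(\F)\ge\eps Hn/20$ for all $n$.

Conversely, suppose the peak number is finite at every positive scale. Fix $\eps\in(0,1]$, take the lists of Lemma \ref{lem:actions}, and put $\tau=\eps/\log K$. Let $\pi_f$ choose entry $i$ of the list at $x$ with probability proportional to $\exp\{Q_f(x,a^i)/\tau\}$. Write $\mathcal J(\cdot)$ for the expected return of a policy under the initial distribution.

Suppose $Q^\pi=Q_{f_\star}$. A softmax average is within $\tau\log K$ of the maximum, so at every state
$$
\sum_{i=1}^K\pi_{f_\star}(i\mid x)Q^\pi(x,a^i)\ge V_{f_\star}(x)-5\eps\ge V^\pi(x)-5\eps .
$$
Backward induction over the stages gives $\mathcal J(\pi_{f_\star})\ge \mathcal J(\pi)-5H\eps$.

It remains to search over the policies $\pi_f$, which we do by importance sampling as in \citep{kearns}. For $t$ episodes, choose list entries $i_h$ uniformly at random. For such an episode $\xi$, the quantity
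$$
\ell_f(\xi)=K^H\prod_{h=1}^H\pi_f(i_h\mid x_h)\sum_{h=1}^Hr_h
$$
has mean $\mathcal J(\pi_f)$. Each $\log\pi_f(i\mid x)$ is $(2/\tau)$-Lipschitz in the values of $f$ on the list at $x$. Lemma \ref{lem:uc} therefore applies with $q=KH$, $R=HK^H$ and $\Lambda=2H^2K^H/\tau$. Choose $t$, depending only on $\F$, $H$ and $\eps$, so that the expected uniform deviation is at most $\eps$.

After these episodes, follow $\pi_{\hat f}$, where $\hat f$ maximizes the empirical mean of $\ell_f$ to within $\eps$. Then $\E \mathcal J(\pi_{\hat f})\ge \mathcal J(\pi_{f_\star})-3\eps$, and so
$$
\mathcal R_n^{\mathrm{iid}}(\F)\le2Ht+(5H+3)\eps n .
$$
The minimax regret is nonnegative, as an MDP with null inputs, zero offsets and zero rewards shows. Dividing by $n$, and letting $n\to\infty$ and then $\eps\to0$, completes the proof.
\end{proof}

\end{document}
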